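# Learner-Private Convex Optimization Beyond Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner minimizes a convex function on $\mathbb R^d$ using gradient queries. An eavesdropper who sees the queries must be kept from locating the minimizer with probability above $1/L$. Xu, Xu and Yang showed that for separable functions the minimax price of this guarantee grows only like $L^{1/d}$, and left non-separable functions open.

We determine the worst-case price, up to constant factors, for smooth strongly convex objectives $\sum_j f_j(B_jx)$ with arbitrary known linear maps $B_j$. It is the least number $\Lambda(L)$ such that some set of $L$ points has at most $\Lambda(L)$ images under each $B_j$. This price is additive in the minimax formulation and multiplicative in the Bayesian formulation. It equals $L^{1/\rho+o(1)}$, where $\rho$ is the value of a Brascamp–Lieb linear program. The separable rate $L^{1/d}$ holds exactly when, in suitable coordinates, every term depends on a single linear form with algebraic coefficients. Every other structure costs an extra factor $2^{\Omega(\sqrt{\log L})}$, and a planar example attains this gap.

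## 1 Introduction

An iterative optimizer gives away its answer, because its queries converge to it. This matters in Federated Learning and similar systems, where queries are broadcast to parties whom the learner does not trust. Private Sequential Learning [17, 18, 20] asks how many extra queries are needed to hide the answer from someone who sees the queries but not the responses.

Xu, Xu and Yang [19] brought this question to convex optimization with gradient feedback. In one dimension, they found that a privacy level $L$ adds about $2L$ queries under a minimax criterion. Under a Bayesian criterion, it multiplies the cost of the final search by order $L$. For separable functions of $d$ variables, they showed that $L$ can be replaced by $L^{1/d}$ in the minimax bounds. The reason is that $L^{1/d}$ decoys on each axis combine into a grid of $L$ decoys, and each axis can be searched on its own. They posed the non-separable case as an open question.

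We ask how far the saving from $L$ to $L^{1/d}$ extends once the variables interact. We study objectives
$$f(x)=\sum_{j=1}^m f_j(B_jx),\tag{1}$$
where the matrices $B_j$ are public and the components $f_j$ are unknown. This form covers separable functions, functions with local interactions, losses of linear predictors, and functions with no structure at all.

For every choice of the $B_j$, we prove upper and lower bounds that match up to constants. They reduce the price of privacy to a question about projections of finite sets. Part of the saving survives many kinds of coupling. For example, allowing all pairwise interactions costs $L^{2/d}$. Whether the full saving survives depends on arithmetic. For
$$f(x,y)=f_1(x)+f_2(y)+f_3(x+y)+f_4(x+\lambda y),\tag{2}$$
the price at high accuracy is $\Theta(\sqrt L)$ if $\lambda=\sqrt2$, and $\sqrt L\,2^{\Theta(\sqrt{\log L})}$ if $\lambda=e$.

Coupling creates a difficulty for each bound. The learner can no longer search one axis at a time, and she sees only the sum of the component gradients. We show that she can still recover the gradient at all $L$ decoys from $O(\Lambda(L))$ queries. For the lower bound, a few of the projections $B_jx$ may already determine $x$, so the learner might hope to ignore the other components. We construct a prior that forces her to probe every component, many times, near the projection of the minimizer.

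### 1.1 Related Work

*Learner privacy.* The closest work is [19]. Hiding a search among translated copies of itself goes back to Tsitsiklis, Xu and Xu [17]. Xu [20] proved lower bounds by counting queries near the target. The division into a public phase and a private phase is from [18], which also obtains the rate $L^{1/d}$ for coordinatewise binary queries. We use all three ideas. Tang, Ho and Liu [14] study stochastic convex optimization under a different privacy definition, which is examined in [19, Section 4]. We know of no earlier matching bounds for non-separable objectives under the criteria of [19].

*Structured objectives and oracle lower bounds.* Functions of the form (1) are called partially separable [8]. See [7] for oracle bounds without privacy. Our hard instances use nested perturbations in the tradition of Nemirovski and Yudin [13], and their analysis resembles the string guessing argument of [3].

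*Projections of finite sets.* To evaluate $\Lambda$ we use the discrete Brascamp–Lieb inequality [2, 4]. For coordinate projections it is the fractional cover bound of [1], and Demmel and Rusciano [6] constructed matching sets for integer maps by duality. Laczkovich and Ruzsa [11] found a dichotomy between algebraic and transcendental cross-ratios in counting homothetic copies of a pattern. Our Theorem 4 is a quantitative analogue in every dimension. It rests on a theorem of Conlon and Lim [5] and a construction of Konyagin and Łaba [10].

## 2 The Model: Private Optimization with Linear Structure

**Objectives.** Fix $\kappa>1$ and nonzero matrices $B_j\in\mathbb R^{d_j\times d}$, $0\le j\le m$, such that $H=\sum_{j=1}^mB_j^\top B_j$ is invertible. We call these matrices the *structure*. The matrix $B_0$ specifies what is to be hidden, and the main case is $B_0=I$. Unless stated otherwise, $j$ ranges over $1,\dots,m$.

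Let $\mathcal F$ consist of the functions (1) in which each $f_j$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. A *shape* is a member of $\mathcal F$ whose minimizer lies in the unit ball. The truth is
$$f^*(x)=g(x-z),$$
where $g$ is a shape and $z\in[0,1]^d$. Its minimizer is denoted by $X^*$.

**Learner.** The learner submits queries $q_1,\dots,q_n\in\mathbb R^d$ and receives the gradients $\nabla f^*(q_i)$. Each query may depend on earlier responses and on a private random seed. Her strategy is *$\epsilon$-accurate* if her output satisfies $\|\widehat X-X^*\|\le\epsilon/2$ with probability one.

**Adversary.** The adversary knows the strategy, sees only the queries, and forms a possibly randomized estimate $\widetilde X$. He *succeeds* if $\|\widetilde X-B_0X^*\|\le\delta/2$. Let $L\ge2$ be an integer. We use the two privacy criteria of [19].

**Minimax.** The shape belongs to a known nonempty family $\mathcal G$, and accuracy is required for every $(g,z)\in\mathcal G\times[0,1]^d$. A strategy is $(\delta,L)$-private if
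$$\sup_{\widetilde X}\inf_{g,z}\mathbb P_{g,z}\{\text{success}\}\le 1/L.$$

**Bayesian.** The shape is drawn from a known prior $\pi$, and $z$ is independent and uniform on $[0,1]^d$. A strategy is $(\delta,L)$-private if
$$\sup_{\widetilde X}\mathbb P\{\text{success}\}\le1/L.$$
Section 6 treats priors that are not of this form.

**Private query complexity.** For each $\mathcal G$ or $\pi$, consider the least $n$ attained by an accurate and private strategy. Let $N_{\rm mm}(\epsilon,\delta,L)$ be its supremum over $\mathcal G$, and let $N_{\rm B}(\epsilon,\delta,L)$ be its supremum over $\pi$. No lower bound can hold for every family: if the shape is known, one query reveals $z$.

Norms are Euclidean, balls are closed, $|\cdot|$ denotes the cardinality of a set, and $\log$ has base 2. The positive constants $c,C$ depend only on the structure and $\kappa$, and may change from line to line.

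## 3 Main Results

**Definition 1 (Projection number).** Let
$$\Lambda(L)=\min\Big\{\max_{1\le j\le m}|B_jA|\;:\;A\subset\mathbb R^d\text{ finite},\ |B_0A|\ge L\Big\}.$$

This function is non-decreasing and at most $L$. Taking a union of $k$ translates of $A$ shows that $\Lambda(kL)\le k\Lambda(L)$.

The first two theorems hold in the range
$$R_L\,\epsilon\le\delta\le1/R_L.\tag{3}$$
Here $R_L$ depends only on $L$, $\kappa$ and the structure. If $B_0,\dots,B_m$ have integer entries, one can take $R_L=CL$.

### 3.1 Minimax formulation

**Theorem 1 (Minimax Query Complexity).** *Under (3),*
$$c\Big(\Lambda(L)+\log\frac1\epsilon\Big)\le N_{\rm mm}(\epsilon,\delta,L)\le C\Big(\Lambda(L)+\log\frac1\epsilon\Big).$$

Without privacy the complexity is $\Theta(\log(1/\epsilon))$, so $\Lambda(L)$ enters additively.

### 3.2 Bayesian formulation

**Theorem 2 (Bayesian Query Complexity).** *Under (3),*
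$$c\Big(\Lambda(L)\log\frac\delta\epsilon+\log\frac1\delta\Big)\le N_{\rm B}(\epsilon,\delta,L)\le C\Big(\Lambda(L)\log\frac\delta\epsilon+\log\frac1\delta\Big).$$
*A single strategy attains the upper bound for all priors $\pi$. The lower bound holds for a single prior $\pi_0$, which has independent components and does not depend on $\epsilon,\delta,L$.*

**Remark 1.** Both lower bounds hold even if each response lists the value and gradient of every component separately. The upper bounds use only $\nabla f^*$.

### 3.3 The size of the overhead

In this subsection $B_0=I$. Define
$$\rho=\min\Big\{\sum_js_j\;:\;s\ge0,\quad \dim V\le\sum_js_j\dim(B_jV)\ \text{ for all subspaces }V\subset\mathbb R^d\Big\}.\tag{4}$$
This linear program has finitely many distinct constraints, and $s=(1,\dots,1)$ is feasible.

**Theorem 3 (Exponent).** *We have $L^{1/\rho}\le\Lambda(L)\le L^{1/\rho+o(1)}$. If all entries of the $B_j$ are algebraic, then $\Lambda(L)\le CL^{1/\rho}$.*

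Call the structure *algebraic ridge* if there is an invertible matrix $S$ such that the row space of each $B_jS$ is spanned by one vector with algebraic entries.

**Theorem 4 (Limit of the Separable Rate).** *If the structure is algebraic ridge, then $\Lambda(L)=\Theta(L^{1/d})$. Otherwise*
$$\Lambda(L)\ge c\,L^{1/d}\,2^{c\sqrt{\log L}}.$$
*For (2) with transcendental $\lambda$, we have $\Lambda(L)=\sqrt L\,2^{\Theta(\sqrt{\log L})}$ as $L\to\infty$.*

When each $B_j$ selects a set of coordinates, $\rho$ is the fractional edge cover number of these sets (Section 5.5). This gives the following examples.

| Objective | Order of $\Lambda(L)$ |
|---|---|
| Separable | $L^{1/d}$ |
| $\sum_jf_j(\langle b_j,x\rangle)$ with algebraic $b_j$ | $L^{1/d}$ |
| Chain $\sum_{i<d}f_i(x_i,x_{i+1})$ | $L^{1/\lceil d/2\rceil}$ |
| All interactions among $k$ variables | $L^{k/d}$ |
| No structure | $L$ |

In particular, every rational number in $(0,1]$ occurs as the exponent.

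## 4 Discussion

**Motivating example.** Suppose that client $j$ holds a loss depending on the model only through $B_jx$. Our theorems show that the cost of hiding the model is set by how these views overlap. By Remark 1, a learner who receives only the aggregated gradient pays the same worst-case price, up to constants, as one who hears from each client.

**Comparison with the separable theory.** The results of [19] allow nonsmooth functions, restrict queries to a cube, and have sharp constants in the minimax case. We assume smoothness and strong convexity, so that finding the minimizer of a coupled function has logarithmic cost. Our constants depend on the structure, so the bounds describe growth in $L$ and $1/\epsilon$ for a fixed structure. For non-integer structures we do not estimate $R_L$, and the distinction between algebraic and transcendental coefficients should be read as a statement about high accuracy.

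**Open questions.** The sharp dependence on $d$, $m$ and $\kappa$ remains to be found. We also do not know whether the extra logarithms in Theorem 5 below are needed.

## 5 Proof of Main Results

### 5.1 Overview of Main Ideas

**Minimax setting.** The gradients of $f^*$ on a finite set $A$ depend linearly on only $\sum_j|B_jA|$ unknown vectors. That many queries therefore test every point of $A$ for optimality. Conversely, on our hard family an accurate learner must, for each $j$, make a query $q$ with $B_jq$ close to $B_jX^*$. The adversary then has a list of $n$ candidates for each projection of $X^*$. If $n<c\Lambda(L)$, few points are consistent with all the lists.

**Bayesian setting.** The learner picks a secret $a\in A$ and runs gradient descent at $y_t+a$, moving the whole set $y_t+A$ rigidly. This reveals essentially only $X^*-a$. For the lower bound, we show that each projection must be approached $\Omega(\log(\delta/\epsilon))$ times. The adversary keeps only the heavily queried candidates, which shortens each list by that factor.

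### 5.2 Proof under the Minimax Setting

Put $\mu=\lambda_{\min}(H)$, $\beta=\kappa\lambda_{\max}(H)$ and $\nu=\mu/(2\beta)$. Every $f\in\mathcal F$ is $\mu$-strongly convex with a $\beta$-Lipschitz gradient. The gradient step $x\mapsto x-\nabla f(x)/\beta$ is therefore a $(1-2\nu)$-contraction that fixes the minimizer.

The upper bounds use two lemmas. Lemma 1 is proved in Appendix A, and Lemma 2 at the end of this subsection.

**Lemma 1 (Decoys).** *For each $L$ there are $R'_L\ge1$ and a set $A\subset[0,R'_L]^d$ of $L$ points such that $|B_jA|\le C\Lambda(L)$ for all $j$, and $\|B_0(a-a')\|>1$ for distinct $a,a'\in A$. For integer structures one can take $R'_L=4L$.*

**Lemma 2 (Interpolation).** *Every finite $A\subset\mathbb R^d$ has a subset $Q$ with $|Q|\le\sum_j|B_jA|$, and real coefficients $w_{a,a'}$, such that*
$$\nabla f(y+a)=\sum_{a'\in Q}w_{a,a'}\nabla f(y+a')\qquad\text{for all }f\in\mathcal F,\ y\in\mathbb R^d,\ a\in A.$$

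We set $R_L=C\big(R'_{8L}+(R''_L)^2\big)$ with $C$ large, where $R''_L$ comes from Lemma 3 below. In both upper bounds, $A$ is the set of $8L$ points from Lemma 1, multiplied by $\delta$, and $Q$ is its subset from Lemma 2. With $\Delta=\sqrt d\,R'_{8L}\delta$, condition (3) gives
$$A\subset[0,\Delta]^d,\qquad \max_{a\in A}\|a\|\le\Delta\le1/d,\qquad |Q|\le C\Lambda(L).\tag{5}$$

*Proof of the upper bound in Theorem 1.* Fix $g_0\in\mathcal G$, with minimizer $x_0$. The learner queries $x_0+Q$ and computes $\nabla f^*$ on $x_0+A$. If it vanishes at one of these points, she outputs that point and places all remaining queries at the origin. Otherwise she runs $C\log(1/\epsilon)$ gradient steps from the origin. This strategy is accurate and has the stated cost.

The truths $g_0(\cdot-a)$, $a\in A$, all produce the same queries. Their values of $B_0X^*$ are more than $\delta$ apart, so an adversary's success probabilities on them sum to at most one. One of these probabilities is at most $1/(8L)$. ∎

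The lower bounds use two further lemmas. Lemma 4 is proved in Section 5.4.

**Lemma 3 (Combining lists).** *There is $R''_L\ge1$, at most $C$ for integer structures, with the following property. Let $0<r\le\delta/R''_L$, and suppose each set $E_j\subset\mathbb R^{d_j}$ is covered by fewer than $c\Lambda(L)$ balls of radius $r$. Then*
$$\{B_0x:\ B_jx\in E_j\text{ for all }j\}$$
*is covered by fewer than $L/2$ balls of radius $\delta/2$.*

**Lemma 4 (Hard family).** *There are a family of shapes $\mathcal G_0$ and a prior $\pi_0$ on it, with independent components, such that the following hold for $\epsilon\le c$.*

*(a) Suppose a strategy is $\epsilon$-accurate for $\mathcal G_0$. Then for every truth and every $j$, almost surely some query $q$ satisfies $\|B_j(q-X^*)\|\le C\epsilon$.*

*(b) Suppose a strategy is $\epsilon$-accurate under $\pi_0$, and let $C\epsilon\le r\le1$. With probability at least $1/2$, for every $j$ at least $c\log(r/\epsilon)$ queries satisfy $\|B_j(q-X^*)\|\le r$.*

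*Proof of the lower bound in Theorem 1.* Take an accurate and private strategy for $\mathcal G_0$ with $n$ queries. The adversary lets $E_j$ be the union of the balls of radius $C\epsilon$ around $B_jq_1,\dots,B_jq_n$. By Lemma 4(a), $B_jX^*\in E_j$ for all $j$, almost surely.

If $n<c\Lambda(L)$, he applies Lemma 3 and outputs the center of a uniformly chosen ball of the cover. He then succeeds with probability above $2/L$ for every truth, contradicting privacy. Hence $n\ge c\Lambda(L)$. The strategy is also accurate under $\pi_0$, so Lemma 4(b) with $r=1$ gives $n\ge c\log(1/\epsilon)$. Averaging the two bounds finishes the proof. ∎

*Proof of Lemma 2.* For $a\in A$, let $\iota(a)$ be the vector with entries $\iota(a)_{j,u}=\mathbf 1\{B_ja=u\}$, indexed by pairs $(j,u)$ with $u\in B_jA$. Then
$$\nabla f(y+a)=\sum_{j,u}\iota(a)_{j,u}\,B_j^\top\nabla f_j(B_jy+u),$$
which is linear in $\iota(a)$. Choose $Q\subset A$ so that the vectors $\iota(a')$, $a'\in Q$, form a basis for the span of $\iota(A)$. Let $w_{a,a'}$ be the coordinates of $\iota(a)$ in this basis. ∎

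*Proof of Lemma 3.* Suppose each $E_j$ is covered by $K$ balls of radius $r$, and that the conclusion fails. Put $L'=\lceil L/2\rceil$. Greedy selection gives $x_1,\dots,x_{L'}$ with $B_jx_i\in E_j$ for all $i,j$, and with $\|B_0(x_i-x_{i'})\|>\delta/2$ for $i\ne i'$. We perturb these points so that approximate coincidences become exact.

For each $j$, partition the indices $i$ according to a covering ball containing $B_jx_i$. Let $\Phi$ be the linear map on $(\mathbb R^d)^{L'}$ that lists $B_j(x_i-x_{i'})$ for all $j$ and all $i,i'$ in a common part of the $j$th partition. At our configuration, each listed vector has norm at most $2r$.

The distance from a point to $\ker\Phi$ is at most a constant, depending on $\Phi$, times the norm of its image. For given $L$, only finitely many maps $\Phi$ can arise. Hence there is $(x'_i)\in\ker\Phi$ with $\|x_i'-x_i\|\le C_Lr$ for all $i$, where $C_L$ depends only on $L$ and the structure. Each $B_j$ takes at most $K$ values on the points $x_i'$.

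For integer structures, instead round each $x_i$ to a nearest point $x'_i\in r\mathbb Z^d$, and put $C_L=\sqrt d$. Each $B_jx_i'$ lies in $r\mathbb Z^{d_j}$, within $Cr$ of one of $K$ centers. So $B_j$ takes at most $CK$ values.

In either case, let $R''_L=\max\{1,4\|B_0\|C_L\}$. The points $B_0x_i'$ are then distinct, so $CK\ge\Lambda(L')\ge\Lambda(L)/2$. ∎

### 5.3 Proof under the Bayesian Setting

*Proof of the upper bound in Theorem 2.* Put $\ell_t=(1+\sqrt d)(1-\nu)^t$. Let $t_0\ge0$ be the least integer with $\ell_{t_0}\le d\Delta/\nu^2$, and let
$$t_1=\Big\lceil\frac1{2\nu}\ln\frac{2(1+d/\nu^2)\Delta}{\epsilon}\Big\rceil .$$

> **Algorithm 1: Gradient descent with a hidden offset**
>
> 1. Set $x_0=0$. For $0\le t<t_0$, query $x_t$ and set
> $$x_{t+1}=x_t-\nabla f^*(x_t)/\beta+\nu\ell_tU_t,$$
> where the $U_t$ are independent and uniform on the unit ball.
> 2. Draw $a$ uniformly from $A$, and set $y_0=x_{t_0}$.
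> 3. For $0\le t<t_1$, query the points of $y_t+Q$ in a fixed order. Compute $\nabla f^*(y_t+a)$ by Lemma 2, and set
> $$y_{t+1}=y_t-\nabla f^*(y_t+a)/\beta.$$
> 4. Output $y_{t_1}+a$.

**Accuracy.** By induction $\|x_t-X^*\|\le\ell_t$, since $(1-2\nu)\ell_t+\nu\ell_t=\ell_{t+1}$. Thus $\|y_0+a-X^*\|\le(1+d/\nu^2)\Delta$. The points $y_t+a$ follow exact gradient steps, so the final error is at most $\epsilon/2$.

**Privacy.** Condition on the shape $g$, with minimizer $x_g$, and reveal it to the adversary. Put $W=z-a$ and $\mathbf x=(x_1,\dots,x_{t_0})$. Since
$$\nabla f^*(y_t+a)=\nabla g(y_t-W),$$
the entire query sequence is a function of $(\mathbf x,W)$.

We next bound the information about $a$ in $\mathbf x$. Given $a$, $W$ and the past, $x_{t+1}$ is uniform on a ball of radius $\nu\ell_t$ centered at $x_t-\nabla g(x_t-W-a)/\beta$. By (5), this center is within $\Delta$ of $x_t-\nabla g(x_t-W)/\beta$.

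Let $p(\mathbf x\mid W)$ be the density of the chain that uses the latter centers and the radii $\nu\ell_t+\Delta$. It does not involve $a$. The true conditional density of $\mathbf x$ is at most $p(\mathbf x\mid W)$ times
$$\prod_{t<t_0}\Big(1+\frac{\Delta}{\nu\ell_t}\Big)^d\le\exp\Big(\frac{d\Delta}\nu\sum_{t<t_0}\frac1{\ell_t}\Big)\le e.$$
For the last inequality, the sum is either empty or at most $1/(\nu\ell_{t_0-1})<\nu/(d\Delta)$.

The pair $(a,W)$ has density at most $1/|A|$ on $A\times[-\Delta,1]^d$, and $X^*=x_g+W+a$. The success probability is therefore at most
$$\frac e{|A|}\int_{[-\Delta,1]^d}\int p(\mathbf x\mid w)\sum_{a\in A}\mathbb P\Big\{\|\widetilde X(\mathbf x,w)-B_0(x_g+w+a)\|\le\frac\delta2\Big\}\,d\mathbf x\,dw.\tag{6}$$
Here $\widetilde X(\mathbf x,w)$ is the estimate based on the queries determined by $(\mathbf x,w)$, and the inner probability is over the adversary's randomness. The events in the sum are disjoint, because the points $B_0a$ are more than $\delta$ apart. So (6) is at most
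$$\frac{e(1+\Delta)^d}{8L}\le\frac{e^2}{8L}<\frac1L.$$

**Query count.** We have $t_0\le C\log(1/\delta)$, because $\Delta\ge\delta$. We also have $t_1\le C\log(\delta/\epsilon)$, because $R'_{8L}\le\delta/\epsilon$. By (5), the total $t_0+t_1|Q|$ obeys the stated bound. ∎

*Proof of the lower bound in Theorem 2.* Take an accurate and private strategy under $\pi_0$ with $n$ queries. Put $r=\delta/(2R''_L)$, and let $T=c\log(r/\epsilon)$ be the count in Lemma 4(b). By (3), that lemma applies and $T\ge c\log(\delta/\epsilon)$.

The adversary forms the sets
$$E_j=\{u:\ \|B_jq_i-u\|\le r\text{ for at least }T\text{ indices }i\}.$$
Points of $E_j$ more than $2r$ apart use disjoint sets of indices. A maximal collection of such points therefore has at most $n/T$ members, and the balls of radius $2r$ around them cover $E_j$.

With probability at least $1/2$, we have $B_jX^*\in E_j$ for all $j$. If $n/T<c\Lambda(L)$, then Lemma 3 leaves fewer than $L/2$ candidates, and a uniform choice among them succeeds with overall probability above $1/L$. Hence $n\ge c\Lambda(L)\log(\delta/\epsilon)$. Lemma 4(b) with $r=1$ also gives $n\ge c\log(1/\delta)$, and we average the two bounds. ∎

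### 5.4 Construction of the Hard Family

We perturb a quadratic by bumps at geometrically decreasing scales, assigned to the components in turn. Each bump moves the minimizer in one of two opposite directions. If bumps were placed only around the true minimizer, their positions in one component could disclose the signs in another. We therefore place a bump at every position the minimizer could have reached, and give the bumps independent signs.

**Parameters.** Choose unit vectors $e_j$ with $B_j^\top e_j\ne0$, and put $v_j=H^{-1}B_j^\top e_j$. Then $\langle e_j,B_jv_j\rangle>0$, so $v_j$ and $B_jv_j$ are nonzero. Let $\varphi_j$ be a smooth function on $\mathbb R^{d_j}$, supported in the unit ball, with
$$\varphi_j(u)=\langle e_j,u\rangle\qquad\text{for }\|u\|\le1/2.$$
Choose $0<b\le1\le M$ so that $\|\nabla^2\varphi_j\|\le M$ everywhere, and so that every nonzero vector among the $v_j$ and $B_iv_j$, $1\le i,j\le m$, has norm in $[b,M]$. Set
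$$\theta=\frac1{8M}\cdot\frac{\kappa-1}{\kappa+1},\qquad \omega=\frac{\theta b}4,\qquad r_k=\omega^k.$$

**Balls.** Level $k\ge1$ belongs to the component $j(k)\in\{1,\dots,m\}$ with $j(k)\equiv k\pmod m$. For $\tau\in\{\pm1\}^{\mathbb N}$ and $0\le k\le\infty$, put
$$s_k(\tau)=\theta\sum_{l=1}^k\tau_lr_lv_{j(l)}.$$
Let $D_k(\tau)\subset\mathbb R^{d_{j(k)}}$ be the ball of radius $r_k$ centered at $B_{j(k)}s_{k-1}(\tau)$. Let $\mathcal D_k$ be the finite set of distinct balls of this form, and write $u_D$ for the center of a ball $D$.

**Lemma 5.**

*(i) Distinct balls in $\mathcal D_k$ are disjoint. Moreover, $D_k(\tau)\ne D_k(\tau')$ if $\tau_l\ne\tau_l'$ for some $l<k$ with $j(l)=j(k)$.*

*(ii) If $l>k$ and $j(l)=j(k)=j$, then all points of $D_l(\tau)$, and the point $B_js_\infty(\tau)$, are at distance less than $r_k/2$ from the center of $D_k(\tau)$.*

*(iii) If $\tau_k\ne\tau'_k$, then $\|s_\infty(\tau)-s_\infty(\tau')\|\ge4r_{k+1}$.*

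*Proof.* Let $P$ be one of $I,B_1,\dots,B_m$. Consider a finite or infinite sum $\theta\sum_l(\tau_l-\tau_l')r_lPv_{j(l)}$ whose first nonzero term has index $l_0$. Since $\omega\le b/(32M)$, its norm is at least
$$2\theta r_{l_0}(b-2M\omega)\ge\theta b\,r_{l_0}=4r_{l_0+1}.$$
Taking $P=I$ gives (iii). Taking $P=B_{j(k)}$ and summing over $l<k$ shows that distinct centers at level $k$ are at least $4r_k$ apart. Together with $B_jv_j\ne0$, the same bound gives the second claim of (i).

For (ii), the tail of the series from level $k$ onward moves the projected point by at most $2\theta Mr_k\le r_k/4$. Also $r_l\le r_k/32$. ∎

**Shapes.** Assign a sign $\xi_D\in\{\pm1\}$ to every ball, and define
$$h_j(u)=\frac{\|u\|^2}2-\theta\sum_{k:\,j(k)=j}\ \sum_{D\in\mathcal D_k}\xi_D\,r_k^2\,\varphi_j\Big(\frac{u-u_D}{r_k}\Big),\qquad g_\xi(x)=\frac{\kappa+1}2\sum_jh_j(B_jx).$$
Let $\mathcal G_0$ be the set of all $g_\xi$. Let $\pi_0$ be the law obtained from independent uniform signs.

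We check that $g_\xi\in\mathcal F$. Truncate the series for $h_j$ after finitely many levels. By Lemma 5(i) and (ii), the balls containing a given point are nested, and all their bumps except the deepest are affine near that point. The Hessian of the truncated function is thus within $\theta M\le(\kappa-1)/(\kappa+1)$ of the identity. After multiplication by $(\kappa+1)/2$, its eigenvalues lie in $[1,\kappa]$. The series and its gradient converge uniformly, so strong convexity and the Lipschitz bound pass to the limit.

To find the minimizer, define $\sigma$ recursively by
$$\sigma_k=\xi_{D_k(\sigma)}.$$
This is well defined because $D_k(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. At $x=s_\infty(\sigma)$, Lemma 5(i) and (ii) give
$$\nabla h_j(B_jx)=B_jx-\theta\sum_{k:\,j(k)=j}\sigma_kr_ke_j.$$
Consequently
$$\sum_jB_j^\top\nabla h_j(B_jx)=Hx-\theta\sum_k\sigma_kr_kHv_{j(k)}=0.$$
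The minimizer of $g_\xi$ is therefore $s_\infty(\sigma)$. Its norm is at most $2\theta Mr_1\le1$, so $g_\xi$ is a shape.

*Proof of Lemma 4.* Say that a query $q$ *hits* a ball $D$ of component $j$ if $B_j(q-z)\in D$. A response depends on $\xi$ only through the signs of the balls hit by the query. This is also true of the richer responses in Remark 1.

**Step 1: The learner must hit $D_k(\sigma)$ whenever $r_{k+1}\ge\epsilon$.** Suppose a run misses this ball. Reversing its sign changes no response, and so leaves the output unchanged. It reverses $\sigma_k$, however, and by Lemma 5(iii) moves the minimizer by more than $\epsilon$. One of the two runs is therefore inaccurate.

In the minimax setting, this has probability zero for each fixed truth. Under $\pi_0$ it also has probability zero, because $\mathcal D_k$ is finite and reversing the sign of a fixed ball preserves the prior.

By Lemma 5(ii), any query that hits $D_k(\sigma)$ satisfies
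$$\|B_{j(k)}(q-X^*)\|\le2r_k.\tag{7}$$
The last level of component $j$ with $r_{k+1}\ge\epsilon$ has $r_k\le C\epsilon$. This proves (a).

**Step 2: One query rarely crosses many levels.** From now on we work under $\pi_0$. Let $t(k)$ be the index of the first query that hits $D_k(\sigma)$. Put $p=\lceil\log(4m)\rceil$. Consider levels $k$ and $k'=k+mp$, both covered by Step 1. The balls are nested, so $t(k')\ge t(k)$. We claim that
$$\mathbb P\{t(k')=t(k)\}\le2^{-p}\le\frac1{4m}.\tag{8}$$

Condition on $z$, the seed, and the signs at levels below $k$. These determine $D=D_k(\sigma)$. Condition further on all remaining signs except those of the balls of component $j(k)$ contained in $D$. No response depends on an unconditioned sign until $D$ is hit. The first query $q$ that hits $D$ is therefore determined.

The balls $D_k(\sigma),D_{k+m}(\sigma),\dots,D_{k+(p-1)m}(\sigma)$ all lie in $D$, and each is determined by signs at lower levels. Hence the vector
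$$(\sigma_k,\sigma_{k+m},\dots,\sigma_{k+(p-1)m})$$
is conditionally uniform on $\{\pm1\}^p$. By Lemma 5(i), different values of this vector lead to disjoint balls $D_{k'}(\sigma)$. So $q$ hits $D_{k'}(\sigma)$ for at most one value, which proves (8).

**Step 3: Counting.** The levels with $2r_k\le r$ and $r_{k+1}\ge\epsilon$ form an interval of integers. If $r\ge C\epsilon$, then for each $j$ this interval contains levels $k_0<\dots<k_T$ of component $j$, spaced $mp$ apart, with $T\ge c\log(r/\epsilon)$.

By (8) and Markov's inequality, the probability that $t(k_i)=t(k_{i-1})$ for at least $T/2$ indices $i$ is at most $1/(2m)$. Outside this event, at least $T/2$ different queries hit $D_{k_0}(\sigma)$. By (7), each satisfies $\|B_j(q-X^*)\|\le r$. A union bound over $j$ proves (b). ∎

### 5.5 Evaluating the Projection Number

Here $B_0=I$. We use the following known results.

- **Discrete Brascamp–Lieb inequality** [4, Theorem 2.5 and Section 2.4]. If $s$ is feasible in (4), then $|A|\le\prod_j|B_jA|^{s_j}$ for every finite nonempty $A\subset\mathbb R^d$.
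- **Walks of length three** [16, Section 6.4]. Let a bipartite graph have two parts of size $n$ and at least $n^2/K$ edges. Put $K'=(2K)^{C_0}$, where $C_0$ is a suitable absolute constant. The two parts have subsets of size at least $n/K'$ such that each vertex of one subset is joined to each vertex of the other by at least $n^2/K'$ walks of length three in the graph.
- **Ruzsa's triangle inequality** [16, Section 2.3]. Finite sets $U,P,P'\subset\mathbb R$ satisfy $|U|\,|P-P'|\le|U+P|\,|U+P'|$.
- **Transcendental dilates** [5, Theorem 1.1]. There is an absolute $c_0>0$ such that $|P+\lambda P|\ge2^{c_0\sqrt{\log|P|}}|P|$ for every finite nonempty $P\subset\mathbb R$ and every transcendental $\lambda$.

We also need the following version of the construction in [10], proved in Appendix B.

**Lemma 6.** *Fix a finite set $E\subset\mathbb R$. For $K\ge1$ there is a finite $P\subset\mathbb R$ with $|P|\ge K$ and*
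$$|\lambda_1P+\dots+\lambda_dP|\le K^{1+o(1)}\qquad\text{for all }\lambda_1,\dots,\lambda_d\in E,$$
*as $K\to\infty$. If $E$ consists of algebraic numbers, the bound is $O(K)$.*

*Proof of Theorem 3.* The Brascamp–Lieb inequality gives $L\le\Lambda(L)^\rho$.

For the upper bound, linear programming duality provides finitely many subspaces $V_i$ and weights $y_i>0$ with
$$\sum_iy_i\dim V_i=\rho,\qquad \sum_iy_i\dim(B_jV_i)\le1\quad\text{for all }j.\tag{9}$$
Fix a basis of each $V_i$. Let $E$ contain $0$ and all coordinates of the images of the basis vectors under the $B_j$. Put $n=L^{1/\rho}$, and let $P_i$ be given by Lemma 6 with $K=n^{y_i}$.

Let $A_i\subset V_i$ consist of the vectors whose coefficients in the chosen basis lie in $P_i$. A vector in $B_jV_i$ is determined by a fixed set of $\dim(B_jV_i)$ of its coordinates. Therefore
$$|A_i|\ge n^{y_i\dim V_i},\qquad |B_jA_i|\le n^{y_i\dim(B_jV_i)+o(1)}.$$
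Choose real numbers $t_i$ so that all sums $\sum_it_ia_i$ with $a_i\in A_i$ are distinct. This only requires $(t_i)$ to avoid finitely many proper subspaces. By (9), the set $A=\sum_it_iA_i$ satisfies
$$|A|\ge n^\rho=L,\qquad |B_jA|\le\prod_i|B_jA_i|\le n^{1+o(1)}.$$

Now suppose the $B_j$ have algebraic entries. Prescribing $\dim V_i$ and all $\dim(B_jV_i)$ is a condition on minors, with real algebraic coefficients. By the Tarski–Seidenberg transfer principle, a real solution implies a real algebraic one. We may thus take $E$ to be algebraic, and every factor $n^{o(1)}$ becomes a constant. ∎

To justify the table in Section 3.3, suppose $B_j$ selects the coordinates in a set $S_j$. The coordinate axes in (4) give the fractional cover constraints $\sum_{j:\,i\in S_j}s_j\ge1$. These imply all the others. Indeed, a subspace $V$ has a set $J$ of $\dim V$ coordinates that are independent on it, and $\dim(B_jV)\ge|S_j\cap J|$.

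*Proof of Theorem 4.* **Step 1: Reduction to linear forms.** If some $B_j$ has rank at least two, then it and at most $d-2$ other maps are jointly injective. This gives $\Lambda(L)\ge L^{1/(d-1)}$, which is stronger than required.

Assume all ranks are one. The function $\Lambda$ is unaffected by a change of variables, or by replacing a map with another that has the same kernel. We may therefore assume that the $B_j$ are linear forms and that the first $d$ are the coordinates. Taking $V=\mathbb R^d$ in (4) gives $\rho\ge d$, and unit weights on the coordinates give $\rho\le d$. The claim for algebraic ridge structures now follows from Theorem 3.

**Step 2: Finding a transcendental cycle.** Form a bipartite graph between the coordinates and the remaining forms. Join a coordinate to a form if its coefficient in that form is nonzero, and use the coefficient as the edge weight. The *gain* of an oriented cycle is the product of the weights traversed from coordinate to form, divided by the product of those traversed in the other direction.

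Suppose every chordless cycle has algebraic gain. A chord splits a cycle into two shorter cycles whose gains multiply to the original gain, so all gains are algebraic. Rescale the coordinates and forms so that the edges of a spanning forest have weight one. This preserves gains. Every other weight is now the gain of a cycle, so the structure is algebraic ridge.

Otherwise, there is a chordless cycle with transcendental gain. After relabeling, it consists of coordinates $x_1,\dots,x_k$, with $k\ge2$, and forms
$$F_i=\alpha_ix_i+\gamma_ix_{i+1}+(\text{terms in coordinates off the cycle}),\qquad 1\le i\le k.$$
Here the index $i+1$ is read modulo $k$. The number $\lambda=(-1)^k\prod_i\alpha_i/\gamma_i$ is transcendental.

**Step 3: Restriction to a plane.** Let $|A|=L$ with all $|B_jA|\le n$, and put $K=n^d/L\ge1$. Fix the values of the $d-k$ coordinates off the cycle and of $F_2,\dots,F_{k-1}$. For some choice of these $d-2$ values, at least $L/n^{d-2}=n^2/K$ points of $A$ remain.

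On the resulting plane, use the coordinates $u=x_1$ and $v=(\gamma_1/\alpha_1)x_2$. Up to additive constants,
$$x_k=x_2\prod_{i=2}^{k-1}\Big(-\frac{\alpha_i}{\gamma_i}\Big),\qquad F_1=\alpha_1(u+v),\qquad F_k=\gamma_k(u+\lambda v).$$
We thus have at least $n^2/K$ pairs $(u,v)$ on which each of $u$, $v$, $u+v$ and $u+\lambda v$ takes at most $n$ values.

**Step 4: Bounding $K$.** View these pairs as the edges of a bipartite graph, padding both parts to size $n$. Let $U$ and $P$ be the subsets given by the result on walks. For $t\in\{1,\lambda\}$, each walk $u,v',u',v$ gives
$$u+tv=(u+tv')-(u'+tv')+(u'+tv).$$
For fixed endpoints, different walks give different triples on the right. There are at most $n^3$ triples in all, so $|U+tP|\le K'n$. Ruzsa's inequality yields
$$|P-\lambda P|\le\frac{(K'n)^2}{|U|}\le K'^4|P|.$$
Since $-\lambda$ is transcendental, $K'^4\ge2^{c_0\sqrt{\log|P|}}$.

Either $K'\ge\sqrt n$ or $|P|\ge\sqrt n$. In both cases $\log K'\ge c\sqrt{\log n}$. Using $n\ge L^{1/d}$, we conclude that
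$$n=(KL)^{1/d}\ge cL^{1/d}2^{c\sqrt{\log L}}.$$

**Step 5: The example.** For (2) with transcendental $\lambda$, the graph is a four-cycle with gain $\lambda^{\pm1}$, so the lower bound applies. For the upper bound, follow [10] and take
$$P=\Big\{\sum_{i=0}^{k-1}p_i\lambda^i:\ p_i\in\{0,\dots,2^k-1\}\Big\},\qquad A=P\times P.$$
Then $|A|=2^{2k^2}$, and each of the four projections has at most $2^{(k+1)^2}$ elements. Choose $k=\lceil\sqrt{(\log L)/2}\rceil$. ∎

## 6 Extension to General Priors and Partial Secrets

**General priors.** Algorithm 1 uses the independence of the shape and its translation. At the cost of extra logarithms, this can be replaced by a bound on the density of the minimizer. Such a bound is also what gives privacy in the one-dimensional strategy of [19].

**Theorem 5.** *Let $f^*$ have any distribution on $\mathcal F$ under which $X^*$ lies in $[-1,2]^d$ and has density at most $\bar p$. Put $L'=\lceil(4e)^d\bar p\rceil L$. If $\delta\le1/R'_{L'}$ and $\epsilon\le1/2$, then there is an $\epsilon$-accurate, $(\delta,L)$-private strategy with at most*
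$$C\bar p\,\Lambda(L)\log^{d+1}(1/\epsilon)$$
*queries.*

*Proof.* Let $A\subset[0,1]^d$ be the set of $L'$ points from Lemma 1, multiplied by $\delta$, and let $Q$ be given by Lemma 2. Since $\bar p\ge3^{-d}$, we have $|Q|\le C\bar p\Lambda(L)$. Draw $a$ uniformly from $A$, and put $W=X^*-a\in[-2,2]^d$.

Let $T=\lceil\log(4\sqrt d/\epsilon)\rceil$ and $y_0=0$. The learner maintains $\|y_t-W\|_\infty\le2^{1-t}$. In round $t<T$, she places a regular grid of at most $CT^d$ points in the cube $y_t+2^{1-t}[-1,1]^d$. The grid is chosen so that every point of the cube is within $(\mu/\beta)2^{-t-1}/T$ of it.

She queries $y+Q$ for every grid point $y$, in a fixed order, and selects the grid point $\widehat w$ that minimizes $\|\nabla f^*(y+a)\|$. The inequalities
$$\mu\|y-W\|\le\|\nabla f^*(y+a)\|\le\beta\|y-W\|$$
give $\|\widehat w-W\|\le2^{-t-1}/T$. She then draws $y_{t+1}$ uniformly from
$$\widehat w+2^{-t-1}[-1,1]^d\ \subset\ W+2^{-t-1}(1+1/T)[-1,1]^d.\tag{10}$$
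This preserves the invariant, so the output $y_T+a$ is accurate. The total cost is at most $CT^{d+1}|Q|$.

The queries are a function of $\mathbf y=(y_1,\dots,y_T)$. Let $p(\mathbf y\mid W)$ be the product of the uniform densities on the larger cubes in (10). Given $(f^*,a)$, the density of $\mathbf y$ is at most
$$(1+1/T)^{dT}p(\mathbf y\mid W)\le e^dp(\mathbf y\mid W).$$
The pair $(a,W)$ has density at most $\bar p/L'$ on $A\times[-2,2]^d$. Summing over disjoint success events as in (6) bounds the success probability by $e^d4^d\bar p/L'\le1/L$. ∎

**Hiding one prediction.** Theorems 1 and 2 allow any nonzero $B_0$. Let $d=2$ and $B_0(x,y)=x-y$. Let the $B_j$ be the forms $x+ty$, where $t$ ranges over a finite set $\mathcal R\subset(\mathbb Q\cup\{\infty\})\setminus\{-1\}$ of at least two slopes. The slope $\infty$ stands for the form $y$.

The Katz–Tao sum-difference exponent $\mathrm{SD}(\mathcal R)$ is the least $\alpha$ such that $|B_0A|\le\max_j|B_jA|^\alpha$ for all finite $A\subset\mathbb Q^2$; see [9, 15].

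**Proposition 1.** *For this structure, $\Lambda(L)=L^{1/\mathrm{SD}(\mathcal R)+o(1)}$.*

*Proof.* Given a finite $A\subset\mathbb R^2$, apply to each coordinate a generic $\mathbb Q$-linear functional on the rational span of all its coordinates. This maps $A$ into $\mathbb Q^2$ and preserves $|B_jA|$ for $0\le j\le m$. The lower bound follows.

If $0<\alpha<\mathrm{SD}(\mathcal R)$, choose $A$ with $|B_0A|>\max_j|B_jA|^\alpha$. For generic $t_1,\dots,t_k$, the set $t_1A+\dots+t_kA$ has $|B_0A|^k$ images under $B_0$, and at most $|B_jA|^k$ under $B_j$. Hence $\Lambda(L)=O_\alpha(L^{1/\alpha})$. ∎

For example, take $f=f_1(x)+f_2(y)+f_3(x+y)$. Hiding the minimizer has overhead $\Theta(\sqrt L)$. The bounds $1.77898\le\mathrm{SD}(\{0,1,\infty\})\le11/6$ from [12, 9] show that hiding the difference of its coordinates has overhead $L^{\gamma+o(1)}$, for some $\gamma$ with $6/11\le\gamma<0.563$.

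The arithmetic Kakeya conjecture states that $\inf_{\mathcal R}\mathrm{SD}(\mathcal R)=1$. By Theorem 2 and Proposition 1, it is equivalent to a lower bound for private optimization: for every $\eta>0$, some such planar structure forces an overhead of order at least $L^{1-\eta}$.

## Appendix A: Proof of Lemma 1

For a general structure, take a set attaining $\Lambda(L)$ and keep $L$ points with distinct images under $B_0$. Dilating and translating this set proves the claim.

For an integer structure we use a random homomorphism, in the manner of Ruzsa's modeling argument (see [16, Chapter 5]). Take a set $A_0$ of $2L$ points on which $B_0$ is injective, with $|B_jA_0|\le2\Lambda(L)$ for all $j$. The coordinates of these points generate a free abelian group $\Gamma\subset\mathbb R$ of finite rank.

Define a homomorphism $\psi:\Gamma\to\mathbb R/\mathbb Z$ by sending a basis to independent uniform points. Then $\psi(t)$ is uniform for every $t\ne0$. Let $\Psi(a)\in[0,1)^d$ be obtained by applying $\psi$ to each coordinate of $a$. Since the matrices have integer entries,
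$$B_j\Psi(a)\equiv\psi(B_ja)\pmod{\mathbb Z^{d_j}},\qquad0\le j\le m.$$
The left side lies in a fixed bounded set, so $|B_j\Psi(A_0)|\le C|B_jA_0|$.

For $a\ne a'$, some coordinate of $B_0(a-a')$ is nonzero. Therefore
$$\mathbb P\Big\{\|B_0\Psi(a)-B_0\Psi(a')\|\le\frac1{4L}\Big\}\le\frac1{2L}.$$
The expected number of such close pairs is at most $\binom{2L}2/(2L)<L$. Fix an outcome with fewer than $L$ close pairs, and delete one point from each. Keep $L$ of the remaining points, and multiply their images under $\Psi$ by $4L$. ∎

## Appendix B: Proof of Lemma 6

Let $t=(t_1,\dots,t_p)$ be a transcendence basis of $\mathbb Q(E)$, possibly empty. Let $w_1,\dots,w_k$ be a basis of $\mathbb Q(E)$ over $\mathbb Q(t)$.

For positive integers $h,b$, let $P(h,b)$ be the set of sums $\sum_lF_l(t)w_l$, where each $F_l$ is an integer polynomial with degree below $h$ in every variable and coefficients in $[-b,b]$. These representations are unique, so
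$$|P(h,b)|=(2b+1)^{kh^p}.$$

Clearing denominators gives a nonzero $G\in\mathbb Z[t]$ such that $G\lambda w_l\in\sum_{l'}\mathbb Z[t]w_{l'}$ for all $\lambda\in E$ and all $l$. Hence there is an integer $C_1$, independent of $h$ and $b$, such that
$$G\cdot\big(\lambda_1P(h,b)+\dots+\lambda_dP(h,b)\big)\subset P(h+C_1,\,C_1b).$$

Fix $h$, and choose the least $b\ge1$ with $|P(h,b)|\ge K$. Then $|P(h,b)|=O_h(K)$, and the sumset has size
$$O_h\big(K^{(1+C_1/h)^p}\big).$$
If $E$ is algebraic, then $p=0$ and this is $O(K)$. Otherwise, letting $h$ grow sufficiently slowly with $K$ gives $K^{1+o(1)}$. ∎
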